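\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assump}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Recovering Euclidean Geometry Under Heterogeneous Noise\\ in Near-Linear Time, at the Statistical Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

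\begin{document}
\maketitle

\begin{abstract}
Heterogeneous noise in high dimensions shifts each pairwise distance by an unknown amount. When the noise is strong, it also buries each distance in random fluctuations. Corrections based on optimal assignment or matrix scaling remove only the shifts, and they need all $n^2$ distances. We show that for data of low doubling dimension, both effects can be removed in roughly the time it takes to read the data. Consider $n$ points spread over an $m$-dimensional subset of $\R^d$, which need not be smooth or lie in a low-dimensional subspace. Each point is corrupted by independent noise with its own unknown distribution, of sub-Gaussian norm at most $\sigma$. In time $nd\,\mathrm{polylog}(n)$, and without knowing $\sigma$, we build a data structure that returns every clean distance up to an error of
$\sigma+(\sigma^4d/n)^{1/(m+4)}+n^{-1/m}$, times a polylogarithmic factor. We prove that, up to this factor, no estimator does better, whatever its running time, as soon as the noise magnitude exceeds the spacing of the points. The guarantee is entrywise and adapts to the local density of the data. It yields near-linear-time construction of approximate clean nearest-neighbor graphs. It also shows that the computation--information gap of high-dimensional clustering shrinks to polylogarithmic factors when the cluster centers have bounded doubling dimension.
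\end{abstract}

{\small\noindent\textbf{Keywords:} Euclidean distance, heterogeneous noise, doubling dimension, nearest neighbors, near-linear time}

\section{Introduction}

Clustering, visualization and manifold learning usually begin by finding the near neighbors of every data point. For clean data of low intrinsic dimension, this takes nearly linear time~\cite{KR,KL,HM}. Noisy data lose this structure, because the noise vectors point in nearly orthogonal directions and make the observed point cloud high-dimensional. Moreover, the observed neighbors may have little to do with the clean ones. This paper asks how much of the clean geometry can be recovered, and at what computational cost.

\subsection{The influence of noise}

We observe
\begin{equation}\label{eq:model}
\y_i=\x_i+\et_i\in\R^d,\qquad i\in[n].
\end{equation}
The clean points $\mb X=\{\x_i\}$ lie in the unit ball. The noise vectors $\et_i$ are independent and centered, with sub-Gaussian norm at most of order $\sigma$. Write $D_{ij}=\|\x_i-\x_j\|^2$, $\widetilde D_{ij}=\|\y_i-\y_j\|^2$, $R_{ij}=\langle\et_i,\et_j\rangle$ and $r_i=R_{ii}$. Then
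\begin{equation}\label{eq:decomp}
\widetilde D_{ij}=D_{ij}+r_i+r_j-2R_{ij}+2\langle\x_i-\x_j,\et_i-\et_j\rangle .
\end{equation}
The corruption has three parts of very different sizes. The magnitudes $r_i$ can be of order $\sigma^2d$, and they vary arbitrarily with $i$. The interactions $R_{ij}$ can be of order $\sigma^2\sqrt d$. The last term is of order $\sigma\sqrt{D_{ij}}$.

Li, Kluger and Landa~\cite{LKL} showed how to remove the first part. They solve two linear sum assignment problems, in time $O(n^2d+n^3)$, to find two true near neighbors of each point, and they estimate $r_i$ from these. For data of intrinsic dimension $m\ge2$, the \emph{average} error of their corrected squared distances is, up to logarithmic factors, at most
\begin{equation}\label{eq:old}
\sigma+\sigma^2\sqrt d+n^{-2/m}.
\end{equation}
They ask for entrywise error bounds, and they note that the cubic cost limits scalability.

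There is also a statistical limitation. No correction of the form $\widetilde D_{ij}-\hat r_i-\hat r_j$ changes the combination $\widetilde D_{12}+\widetilde D_{34}-\widetilde D_{13}-\widetilde D_{24}$, whose standard deviation under $\mathcal N(\mb 0,\sigma^2\mb I_d)$ noise is at least $4\sigma^2\sqrt d$. All such corrections therefore fail when $\sigma\gg d^{-1/4}$. To go further, one has to pool many observations. It is not clear that this can be done quickly, since a fast algorithm cannot even look at most pairs.

\subsection{Our contributions}

We show that speed and accuracy are compatible. Our main result, Theorem~\ref{thm:main}, concerns an algorithm that estimates individual entries of the whole noise Gram matrix $\{R_{ij}\}$, on and off the diagonal. For data of bounded doubling dimension, its preprocessing takes time $nd\,\mathrm{polylog}(n)$, and each corrected distance then takes time $O(d\log^2n)$. The error for a pair of points is determined by the number of clean points near each of them, provided that this number does not jump abruptly from one scale to the next. The algorithm uses no information about the noise.

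Suppose that a ball of radius $s$ around a data point contains about $ns^m$ points. Then \emph{every} distance $\sqrt{D_{ij}}$ is recovered up to a polylogarithmic multiple of
\begin{equation}\label{eq:rho}
\rho=\sigma+\Big(\frac{\sigma^4d}{n}\Big)^{\frac1{m+4}}+n^{-\frac1m},
\end{equation}
and every squared distance up to a polylogarithmic multiple of $\sigma+\rho^2$ (Corollary~\ref{cor:regular}). The square of the middle term of~\eqref{eq:rho} is a weighted geometric mean of the last two terms of~\eqref{eq:old}, so our entrywise rate is never worse than that average rate. The tolerated noise level rises from $d^{-1/4}$ to $\min\{1,(n/d)^{1/4}\}$. Theorem~\ref{thm:lower} shows that these rates are optimal up to logarithmic factors, even with unlimited computation. For arbitrary point sets of bounded doubling dimension, a local version of the bound holds at all but a prescribed fraction of the points (Corollary~\ref{cor:arbitrary}).

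Two applications follow. First, an approximate clean $k$-nearest-neighbor graph can be built in near-linear time (Corollary~\ref{cor:knn}). Second, a balanced mixture of $K$ components whose centers have bounded doubling dimension can be clustered exactly, in near-linear time, at squared separation $\sigma^2(1+\sqrt{dK/n})\,\mathrm{polylog}(n)$ (Corollary~\ref{cor:mixture}). Up to logarithmic factors, this is the information-theoretic threshold. For general centers and $d\ge n$, there is low-degree evidence that polynomial time requires the larger squared separation $\sigma^2\min\{\sqrt{dK^2/n},\sqrt d\}$~\cite{EGV}.

These results are theoretical. The logarithmic factors have large exponents, which grow with $m$, and we have not tried to reduce them.

\subsection{Related work}

The closest work is~\cite{LKL}, whose model we adopt. Its estimator of $r_i$ equals $\langle\y_i-\y_a,\y_i-\y_{a'}\rangle$ for two neighbors $a,a'$ of $i$. An estimator of this form was used earlier for clustering~\cite{Bunea}. Doubly stochastic normalization also cancels the magnitudes $r_i$~\cite{LCK}, and it gives entrywise distance estimates on smooth manifolds, with a bias that depends on a bandwidth~\cite{LC}. These methods use an $n\times n$ matrix, and their guarantees require $\sigma^2\sqrt d\to0$.

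For low-rank signals, stronger heteroskedastic noise can be handled by deleting or imputing the diagonal of the Gram matrix~\cite{ZCW,CLCPC,AFW}. We apply diagonal deletion locally, within the cells of a tree. Trees built from local principal components go back to~\cite{VKD,ACM}, among others. Abdullah, Andoni, Kannan and Krauthgamer~\cite{AAKK} used such trees, and PCA on subsamples, for nearest-neighbor search under Gaussian noise whose level is at most about $d^{-1/4}$ times the nearest-neighbor distance. Kannan, Shin and Woodruff~\cite{KSW} allow larger noise under a condition on the singular values. In both works, the clean data lie in a low-dimensional linear subspace and the noise is identically distributed. In our setting the clean data may have full rank.

Another line of work denoises distances that are observed with independent errors on each pair~\cite{FMR,HJM1,HJM2}. In that model, Huang, Jiradilok and Mossel~\cite{HJM2} obtain near-linear time at fixed accuracy, and they ask about efficient algorithms at vanishing accuracy. Our results concern the analogous question for the model~\eqref{eq:model}. The folded configuration in our lower bound is similar in spirit to an example of theirs.

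We use several standard tools: randomly shifted grids on Gaussian projections~\cite{DIIM}, randomized subspace iteration~\cite{HMT}, iterative removal of outliers~\cite{DK}, selection of a scale by intersecting confidence intervals~\cite{Lepski,GN}, and hierarchical nets~\cite{KL,HM}. The new part is the splitting rule that combines them, and the proof that it reaches the statistical limit although the diagonal of the Gram matrix is never available.

\section{Geometry recovery via local spectral trees}\label{sec:method}

This section describes the method informally and then states it precisely. Suppose that we know two disjoint sets of $k$ points, whose clean versions lie within distance $t$ of $\x_i$ and of $\x_j$, respectively. Let $\mb u_i^+$ and $\mb u_j^-$ be their observed means. Then $\y_i-\mb u_i^+$ is a proxy for $\et_i$, and we expect
\begin{equation}\label{eq:idea}
\langle\y_i-\mb u_i^+,\,\y_j-\mb u_j^-\rangle=R_{ij}+O\big(t^2+\sigma^2+\sigma^2\sqrt{d/k}\big).
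\end{equation}
Balancing these terms with $k\approx nt^m$ gives~\eqref{eq:rho}. The difficulty is to find the two sets.

We find them from coarse to fine. Consider a cell of $N$ points with typical radius $h$. After centering, its clean Gram matrix has trace about $Nh^2$. In low doubling dimension, most of this trace is carried by a few eigenvalues. The off-diagonal part of the noise Gram matrix has norm about $\sigma^2(\sqrt{Nd}+N)$. So the leading eigenvectors are informative as long as $h^2\gg\sigma^2+\sigma^2\sqrt{d/N}$, which is exactly the balance in~\eqref{eq:idea}. We use these eigenvectors to embed the cell in low dimension, cut the embedding by a random grid, and recurse. Each cell learns its own directions, so no global low-rank structure is needed.

The embedding must not stretch clean distances, or the cuts would separate true neighbors. Here heterogeneity causes a specific problem. A cell may contain a few stray points that are very far from the others. We cannot recognize them by their norms, which are masked by the unknown $r_j$. Yet deleting their large diagonal entries can destroy the embedding. We deal with them in two steps. We first remove the largest rows of the off-diagonal Gram matrix. A stray point that survives has no other point near it, and the doubling property allows only $O(\log n)$ such points. We then compute the embedding from a sparse random subsample, which is likely to miss all of them.

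Throughout the paper,
\[
L=\lceil\log_2n\rceil,\qquad T=L^5,\qquad \T=\{1,2^{-1},\dots,2^{-L}\}.
\]
The method has one integer parameter $\Lambda$, which should be thought of as polylogarithmic in $n$. Algorithm~\ref{alg:split} splits one node of a tree. A node at which it stops is a leaf. We write $\mb Y_A$ for the matrix with columns $\y_j$, $j\in A$.

\begin{algorithm}[!ht]
\caption{Splitting a node $S\subset[n]$ at depth $\ell$}\label{alg:split}
\begin{algorithmic}[1]
\State Set $N=|S|$, $\mu=n4^{-\ell}$, $h=\sqrt{\mu/N}$ and $\theta=\mu/\Lambda^3$. Stop if $N<\Lambda^{10}/8$ or $\ell=2L$.
\State \emph{Pivots.} Remove two uniformly random indices $a\ne a'$. On the remaining indices, define a matrix $\mb M$, without forming it, by $M_{jj}=0$ and
\[
M_{jl}=\tfrac12\langle\y_j-\y_a,\y_l-\y_{a'}\rangle+\tfrac12\langle\y_j-\y_{a'},\y_l-\y_a\rangle,\qquad j\ne l.
\]
\State \emph{Pruning.} Repeat $\Lambda^8$ times: multiply the principal submatrix of $\mb M$ on the remaining indices by a fresh standard Gaussian matrix with $100L$ columns, and remove the index of the longest row of the product.
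\State \emph{Anchors.} Move each remaining index to a set $A$, independently with probability $1/\Lambda$. Stop if $|A|<2\Lambda^3$. Divide $A$ into halves $A^+,A^-$ whose sizes differ by at most one. Store the means $\mb u^\pm$ of $\{\y_j\}_{j\in A^\pm}$.
\State \emph{Embedding.} Let $\mb Q=\mb J\mb M_A\mb J$, where $\mb M_A$ is the principal submatrix on $A$ and $\mb J=\mb I-\mb 1\mb 1^T/|A|$. Let $\mb V$ be an orthonormal basis of the range of $\mb Q^{2L+1}\boldsymbol\Omega$, where $\boldsymbol\Omega$ is standard Gaussian with $2\Lambda^3$ columns. Stop unless $\mb K=\mb V^T\mb Q\mb V+2\theta\mb I$ is positive definite. Compute a Cholesky factorization $\mb K^{-1}=\boldsymbol\Xi\boldsymbol\Xi^T$, and set
\[
\mb W=\mb V\boldsymbol\Xi,\qquad \mb U=\mb Y_A\mb W .
\]
\State \emph{Cut.} Draw independent standard Gaussian vectors $\mb g_q$ and uniform shifts $\upsilon_q\in[0,1]$, for $q\in[4L]$, and define
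\[
\psi(\y)=\big(\lfloor 64\langle\mb g_q,\mb U^T\y\rangle/h+\upsilon_q\rfloor\big)_{q\in[4L]} .
\]
Group the remaining indices $j$ by the value of $\psi(\y_j)$. These groups are the children of $S$.
\end{algorithmic}
\end{algorithm}

Like the assignment problem in~\cite{LKL}, the matrix $\mb M$ does not see the noise magnitudes. Indeed, $M_{jl}=\frac14(\widetilde D_{ja}+\widetilde D_{ja'}+\widetilde D_{la}+\widetilde D_{la'})-\frac12(\widetilde D_{jl}+\widetilde D_{aa'})$, and all terms $r_j$ cancel in this expression.

Algorithm~\ref{alg:main} builds several trees, each on a random half of the data, and uses each tree only for the points that it has not seen. It evaluates~\eqref{eq:idea} at every scale. At the scales where the method works, the error bound is a known function of the scale. This lets us select a scale without knowing $\sigma$.

\begin{algorithm}[!ht]
\caption{Euclidean distance recovery via local spectral trees}\label{alg:main}
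\begin{algorithmic}[1]
\State Build $200L$ independent trees with Algorithm~\ref{alg:split}. The root, at depth $0$, contains each index independently with probability $1/2$. The other indices are \emph{held out}.
\State In each tree, send each held-out index $i$ down from the root, moving to the child with the value $\psi(\y_i)$ as long as there is one. For $t\in\T$, let $\mb u_i^\pm(t)$ be the means stored at the first split node on this path with $h<2t$, or $\mb 0$ if there is none.
\Statex \hspace{-\algorithmicindent}\emph{To evaluate a pair $(i,j)$, possibly with $i=j$:}
\State For $t\in\T$, let $\hat R_{ij}(t)$ be a median of $\langle\y_i-\mb u_i^+(t),\y_j-\mb u_j^-(t)\rangle$ over the trees that hold out both $i$ and $j$, or $0$ if there are none.
\State Find the smallest $t\in\T$ such that the intervals $[\hat R_{ij}(s)-\Lambda^2s^2,\hat R_{ij}(s)+\Lambda^2s^2]$, for $s\in\T$ with $s\ge t$, have a common point. Let $\hat R_{ij}$ be such a point.
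\State Set $\hat r_i=\hat R_{ii}$ and
\begin{equation}\label{eq:correction}
\hat D_{ij}=\widetilde D_{ij}-\hat R_{ii}-\hat R_{jj}+2\hat R_{ij},
\end{equation}
clipped to $[0,4]$. Define $\hat D_{ij}(t)$ in the same way from the estimates at scale $t$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}\label{sec:theory}

We first state the assumptions and the main theorem. We then derive explicit rates, show that they are optimal, and give the two applications. The proofs are in the appendices. Running times count exact arithmetic operations, including square roots, floors and random draws. Probabilities refer to both the noise and the algorithm. Clean points may coincide, and they are counted with multiplicity.

\begin{assump}\label{as:noise}
The points $\x_i$ are deterministic, with $\|\x_i\|\le1$. The vectors $\et_i$ are independent, and $\mathbb E\exp\langle\mb v,\et_i\rangle\le\exp(\sigma^2\|\mb v\|^2/2)$ for all $\mb v\in\R^d$ and $i\in[n]$.
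\end{assump}

Up to an absolute constant, $\sigma$ is the relative noise scale $E$ of~\cite{LKL}. Each $\et_i$ may have its own distribution, with dependent coordinates. We impose no relation between $\sigma$, $d$ and $n$.

\begin{assump}\label{as:doubling}
There is $\lambda\ge2$ such that, for every $s>0$, every subset of $\mb X$ of diameter at most $s$ can be partitioned into at most $\lambda$ subsets of diameter at most $s/2$.
\end{assump}

The number $\log_2\lambda$ is the doubling dimension. The assumption holds with $\lambda\le(C\kappa)^m$ for the image of any subset of $\R^m$ under a bi-Lipschitz map of distortion $\kappa$. It holds with bounded $\lambda$ for such images of a fixed compact manifold, and for finite unions of them. It also covers fractal and hierarchical data.

Let $B_i(s)=\{j:\|\x_j-\x_i\|\le s\}$ and $N_i(s)=|B_i(s)|$. The accuracy at a point is described by the following definition.

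\begin{definition}\label{def:resolved}
An index $i$ is \emph{resolved at scale} $t\in\T$ if
\begin{equation}\label{eq:S}
\sigma\le\Lambda^{-5}t\qquad\text{and}\qquad N_i(t/T)\ge\Lambda^{10}\Big(1+\frac{\sigma^4d}{t^4}\Big),\tag{S}
\end{equation}
and at least one of the following holds:
\begin{align}
N_i(8s)&\le\Lambda N_i(s/T)\quad\text{for all }s\in\T\text{ with }s\ge t,\label{eq:G}\tag{G}\\
\max\nolimits_jN_j(8t)&\le\Lambda N_i(t/T).\label{eq:B}\tag{B}
\end{align}
The \emph{resolution} $t_i$ is the smallest $t\in\T$ such that $i$ is resolved at every scale in $\T\cap[t,1]$. If there is none, $t_i=\infty$.
\end{definition}

The signal condition~\eqref{eq:S} says that $\x_i$ has enough neighbors for $t^2$ to dominate the other errors in~\eqref{eq:idea}. Condition~\eqref{eq:G} is a growth condition in the sense of~\cite{KR}, imposed only at the point $\x_i$. It allows the density to vary by polynomial factors across the dataset. The balance condition~\eqref{eq:B} is an alternative that involves a single scale. Both~\eqref{eq:S} and~\eqref{eq:G} pass from one scale to all larger scales.

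\begin{theorem}\label{thm:main}
There are absolute constants $n_0,C$ such that the following holds. Let $n\ge n_0$, let Assumptions~\ref{as:noise} and~\ref{as:doubling} hold, and let $\Lambda\ge\lambda^8T$. Then Steps 1--2 of Algorithm~\ref{alg:main} take time $O(\Lambda^9nd)$, and evaluating a pair takes time $O(L^2d)$. With probability at least $1-1/n$, both statements below hold.
\begin{enumerate}[label=(\alph*)]
\item For every $t\in\T$ and all $i,j$ that are resolved at scale $t$,
\[
|\hat R_{ij}(t)-R_{ij}|\le\Lambda^2t^2,\qquad |\hat D_{ij}(t)-D_{ij}|\le4\Lambda^2t^2+C\sigma\sqrt{LD_{ij}}.
\]
\item For all $i,j\in[n]$,
\[
|\hat r_i-r_i|\le2\Lambda^2t_i^2,\qquad |\hat D_{ij}-D_{ij}|\le8\Lambda^2\max\{t_i,t_j\}^2+C\sigma\sqrt{LD_{ij}}.
\]
\end{enumerate}
\end{theorem}

To obtain explicit rates, we consider data that are spread evenly over an $m$-dimensional set.

\begin{definition}\label{def:regular}
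For $m\ge1$ and $b\ge2$, a dataset in the unit ball is \emph{$(m,b)$-regular} if it satisfies Assumption~\ref{as:doubling} with $\lambda\le b$, and $b^{-1}ns^m\le N_i(s)\le b\,ns^m$ for all $i$ and all $s\le1$ with $ns^m\ge bL$.
\end{definition}

For example, draw independent samples from a density bounded above and below on a fixed compact $m$-dimensional manifold, and map them into the unit ball of $\R^d$ with fixed bi-Lipschitz constants. By the Chernoff bound, applied at dyadic radii, the result is $(m,b)$-regular with high probability, with $b$ independent of $n$ and $d$.

\begin{corollary}\label{cor:regular}
Let $\mb X$ be $(m,b)$-regular, let $\Lambda=\lceil b^8(8T)^m\rceil$, and let $\rho$ be as in~\eqref{eq:rho}. On the event of Theorem~\ref{thm:main},
\[
\max_{i,j}\Big|\sqrt{\hat D_{ij}}-\sqrt{D_{ij}}\Big|\le\Lambda^{14}\rho,\qquad
\max_{i,j}|\hat D_{ij}-D_{ij}|\le\Lambda^{27}\rho^2+C\sigma\sqrt L .
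\]
If $\Lambda^{12}\rho\le1$, then also $\max_i|\hat r_i-r_i|\le\Lambda^{27}\rho^2$.
\end{corollary}

For fixed $m$ and $b$, the parameter $\Lambda$ is polylogarithmic in $n$. As an illustration, take $m=2$, $n=d$ and $\sigma=d^{-1/8}$. The bound~\eqref{eq:old} diverges, while here every distance is recovered up to $d^{-1/12}\,\mathrm{polylog}(d)$. The next theorem shows that both rates for the distances are optimal.

\begin{theorem}\label{thm:lower}
For every integer $m\ge1$ there are $b,c,n_1>0$ such that the following holds whenever $n\ge n_1$, $d\ge2m+100$ and $\sigma\sqrt d\ge n^{-1/m}$. For every estimator $\check{\mb D}$ with nonnegative entries, there are an $(m,b)$-regular dataset and Gaussian noise satisfying Assumption~\ref{as:noise} such that, with probability at least $1/3$,
\[
\max_{i,j}\Big|\sqrt{\check D_{ij}}-\sqrt{D_{ij}}\Big|\ge c\min\{\rho,1\}.
\]
The same statement holds for the inequality $\max_{i,j}|\check D_{ij}-D_{ij}|\ge c\min\{\sigma+\rho^2,1\}$. The datasets can be taken to be images of subsets of $\R^m$ under maps of distortion at most $9$.
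\end{theorem}

The condition $\sigma\sqrt d\ge n^{-1/m}$ excludes only noise vectors that are shorter than the spacing of the data.

We next drop all conditions on how the points are spread. Let $\delta_k(i)$ be the distance from $\x_i$ to its $k$th nearest clean neighbor.

\begin{corollary}\label{cor:arbitrary}
Let $0<\alpha<1$ and $\Lambda\ge\lambda^{8+\lceil\log_2T\rceil}T/\alpha$. Define
\[
\rho_i=\sigma+\frac1n+\inf_{2\Lambda^{10}\le k<n}\Big\{\delta_k(i)+\Big(\frac{\sigma^4d}{k}\Big)^{1/4}\Big\}.
\]
There is a set of at least $(1-\alpha)n$ indices, not depending on the noise, such that on the event of Theorem~\ref{thm:main}, all $i,j$ in this set satisfy $|\hat D_{ij}-D_{ij}|\le\Lambda^{13}\max\{\rho_i,\rho_j\}^2+C\sigma\sqrt{LD_{ij}}$.
\end{corollary}

Because the errors are controlled entrywise, the corrected distances can be passed to fast algorithms for doubling spaces. These algorithms evaluate only a near-linear number of pairs, chosen adaptively.

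\begin{corollary}\label{cor:knn}
In the setting of Corollary~\ref{cor:regular}, fix $m$, $b$ and $\tau>0$, and suppose that a number $\varepsilon\ge\Lambda^{14}\rho$ and an integer $1\le k<n$ are given. With probability at least $1-1/n$, in total time $nd\,\mathrm{polylog}(n)+O(nk)$, one can find for every $i$ a set of $k$ indices $j\ne i$ with
\[
\|\x_i-\x_j\|\le(1+\tau)\,\delta_k(i)+160\,\varepsilon .
\]
\end{corollary}

\begin{corollary}\label{cor:mixture}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that the $\x_i$ take $K\ge2$ distinct values, each between $n/(bK)$ and $bn/K$ times, with $b^2\le\Lambda$ and $n/K\ge2\Lambda^{11}$. Suppose that we are given a lower bound $\Delta$ on the distances between these values, with
\begin{equation}\label{eq:sep}
\Delta\ge\Lambda^7\Big(\sigma+\sigma\Big(\frac{dK}{n}\Big)^{1/4}+\frac1n\Big).
\end{equation}
Then, with probability at least $1-1/n$, the $K$ classes can be recovered exactly in time $O(\Lambda^Cnd)$.
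\end{corollary}

Here $\Lambda$ can be chosen polynomial in $\lambda$, $b$ and $\log n$. The term $1/n$ only reflects the smallest scale in $\T$. The other two terms are already needed to separate two classes of size $n/K$~\cite{Ndaoud}. The centers need not lie in a low-dimensional subspace. For instance, label the edges of a complete binary tree by orthogonal vectors, of length $4^{-l}$ at depth $l$, and sum them along the paths from the root to the leaves. The resulting $K$ centers are linearly independent and have $\lambda=2$. Since one can always take $\lambda\le K$, the low-degree bound of~\cite{EGV} suggests that polynomial dependence on $\lambda$ in~\eqref{eq:sep} cannot be avoided in polynomial time.

\section{Discussion}

For regular data of fixed dimension, restricting to near-linear time costs only logarithmic factors in accuracy. Several limitations remain.

First, the powers of $\Lambda$ make the guarantees meaningful only for very large $n$, and we report no experiments. A practical version would need smaller parameters than those we analyze. The fast implementation also needs the vectors $\y_i$, and not only their distances.

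Second, we claim nothing at points where both~\eqref{eq:G} and~\eqref{eq:B} fail. In particular, our results do not imply the average bound of~\cite{LKL} for every point set. Some restriction appears necessary for entrywise recovery under strong noise. Finding a very small cluster next to a very large one is a sparse PCA problem, which is believed to be hard well above its statistical threshold~\cite{BR}. We do not prove such hardness here.

Third, optimality refers to classes defined by dimension alone. Additional smoothness may allow better rates, and we do not know whether these can be reached in near-linear time.

\begin{appendices}

\section{Supporting Lemmas for the Proof of Theorem~\ref{thm:main}}

The letter $C$ denotes absolute constants that may change from line to line. We take $n_0$ so large that $L$ exceeds any fixed constant, and we often use $\Lambda\ge L^5$. For matrices, $\|\cdot\|$ is the operator norm, $s_r(\cdot)$ is the $r$th singular value, and $\off(\cdot)$ sets the diagonal to zero. For $A\subset[n]$, the matrix $\mb H_A$ has columns $\et_j$, $j\in A$. The means over $A$ are $\bar\x_A$ and $\bar\et_A$, and $\Var(A)=\sum_{j\in A}\|\x_j-\bar\x_A\|^2$. Put
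\[
p=2L\lambda^8\le2\Lambda/L^4 .
\]

\begin{lemma}\label{lem:pieces}
Let $\|\mb c\|\le1$ and $s\ge2^{-L}$. Then $\mb X$ can be partitioned into at most $p$ pieces such that, for every $j$, the piece containing $\x_j$ has diameter at most $\max\{\|\x_j-\mb c\|,s\}/64$.
\end{lemma}

\begin{proof}
Divide $\mb X$ into the core $\|\x-\mb c\|\le s$ and the shells $2^us<\|\x-\mb c\|\le2^{u+1}s$ for $0\le u\le L$. These have diameters at most $2s$ and $2^{u+2}s$. Apply Assumption~\ref{as:doubling} eight times to each of the $L+2$ sets.
\end{proof}

The next bounds are uniform over subsets. They therefore apply to the nodes of the trees, although these depend on the noise.

\begin{lemma}\label{lem:noise}
With probability at least $1-n^{-2}$, for all $j,l,q\in[n]$, all nonempty $A\subset[n]$ and all $B\subset[n]\setminus A$,
\begin{align}
|\langle\x_j-\x_l,\et_q\rangle|&\le C\sigma\sqrt L\,\|\x_j-\x_l\|,\label{eq:E1}\\
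\|\mb H_A\|^2&\le C\sigma^2(d+L|A|),\label{eq:E2}\\
\|\mb H_A^T\mb H_B\|^2&\le C\sigma^4L(|A|+|B|)(d+L|B|),\label{eq:E3}\\
\|\off(\mb H_A^T\mb H_A)\|^2&\le C\sigma^4L|A|(d+L|A|).\label{eq:E4}
\end{align}
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:E1} is a union bound over $n^3$ sub-Gaussian variables. Recall that the unit sphere of $\R^s$ has a $1/4$-net of size at most $9^s$, and that the norm of a matrix is at most twice the maximum of its bilinear form over two such nets. For unit vectors $\mb v,\mb w$, the variable $\mb v^T\mb H_A\mb w$ is sub-Gaussian with variance proxy $\sigma^2$. A union bound over $9^{d+|A|}$ pairs of net points and at most $n^{|A|}$ sets of each size gives~\eqref{eq:E2}.

Conditionally on $\mb H_B$, the variable $\mb w^T\mb H_A^T\mb H_B\mb v$ has variance proxy $\sigma^2\|\mb H_B\|^2$. There are at most $(2n)^s$ pairs of sets with $|A|+|B|=s$, each with at most $9^s$ pairs of net points. A union bound gives $\|\mb H_A^T\mb H_B\|\le C\sigma\sqrt{Ls}\,\|\mb H_B\|$, which with~\eqref{eq:E2} is~\eqref{eq:E3}.

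Finally, let $\mb P$ be the coordinate projection onto a uniformly random subset of $A$. Then $\off(\mb H_A^T\mb H_A)=4\,\mathbb E_{\mb P}[\mb P\mb H_A^T\mb H_A(\mb I-\mb P)]$, so~\eqref{eq:E4} follows from~\eqref{eq:E3}.
\end{proof}

A tree is independent of the noise of its held-out points. It has at most $n$ split nodes, since each one removes two pivots. By a union bound, with probability at least $1-n^{-2}$, in every tree,
\begin{equation}\label{eq:held}
|\langle\mb v,\et_i\rangle|\le C\sigma\sqrt L\,\|\mb v\|
\end{equation}
for every held-out $i$, every split node, and every $\mb v$ among $\bar\et_{A^+}$, $\bar\et_{A^-}$ and the columns of $\mb U$. We call a tree \emph{spoiled} if~\eqref{eq:held} fails somewhere in it.

\begin{lemma}\label{lem:power}
In Step 5 of Algorithm~\ref{alg:split}, let $r=\Lambda^3$. Given $\mb Q$, with probability at least $1-1/n$,
$\|(\mb I-\mb V\mb V^T)\mb Q\|\le2s_{r+1}(\mb Q)$.
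\end{lemma}

\begin{proof}
Let $\mb P=\mb I-\mb V\mb V^T$. By~\cite[Theorem 9.2]{HMT}, $\|\mb P\mb Q\|^{2L+1}\le\|\mb P\mb Q^{2L+1}\|$. By~\cite[Theorem 10.5]{HMT}, with target rank $r$ and oversampling $r$,
\[
\mathbb E\|\mb P\mb Q^{2L+1}\|_F\le\Big(1+\frac r{r-1}\Big)^{1/2}\Big(\sum_{j>r}s_j(\mb Q^{2L+1})^2\Big)^{1/2}\le\sqrt{3n}\;s_{r+1}(\mb Q)^{2L+1}.
\]
Markov's inequality bounds the failure probability by $\sqrt{3n}\,2^{-2L-1}\le1/n$.
\end{proof}

\begin{lemma}\label{lem:cut}
In Step 6 of Algorithm~\ref{alg:split}, fix $\mb U,\y,\y'$ and let $u=\|\mb U^T(\y-\y')\|$. Then $\Pr\{\psi(\y)\ne\psi(\y')\}\le256Lu/h$. If $u>h/32$, then $\Pr\{\psi(\y)=\psi(\y')\}\le2^{-4L}$.
\end{lemma}

\begin{proof}
Each coordinate differs with probability $\mathbb E\min\{1,64u|g|/h\}$, where $g\sim\mathcal N(0,1)$. This is at most $64u/h$. If $u>h/32$, it is at least $\Pr\{|g|\ge1/2\}>1/2$. The $4L$ coordinates are independent.
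\end{proof}

\section{Analysis of a Single Split}

Call a node $S$, with parameter $\mu$, \emph{tame} if there is $O\subset S$ with $|O|\le p$ and $\Var(S\setminus O)\le\mu$. In this appendix we fix noise vectors satisfying Lemma~\ref{lem:noise}, so that only the algorithm is random. We also fix a held-out index $i$ that satisfies~\eqref{eq:S} at a scale $t\in\T$. Write $k_s=N_i(s/T)$ and $k=k_t$. The \emph{child of $i$} is the set of remaining indices $j$ in Step 6 with $\psi(\y_j)=\psi(\y_i)$.

\begin{lemma}\label{lem:split}
Let $S$ be a tame node with $h\ge t$ and $N\ge k/8$. Outside an event of probability $CL^{-2}$ over the random choices at this node, either the tree is spoiled, or the node is split and the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every child is tame.
\item For every $s\in\T\cap[t,h]$, at most $k_s/(16L)$ indices of $S\cap B_i(s/T)$ lie outside the child of $i$.
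\item Suppose that some $s\in\T\cap[t,h]$ satisfies $|S\cap B_i(s/T)|\ge k_s/8$ and $N\le2\Lambda k_s$. Then the child of $i$ has at most $2N_i(h)$ elements, and
\begin{equation}\label{eq:anchors}
|A^\pm|\ge\frac{k}{C\Lambda},\qquad \frac1{|A^\pm|}\sum_{j\in A^\pm}\|\x_j-\x_i\|^2\le C\Lambda h^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We discard a bounded number of events, each of probability at most $CL^{-2}$. Set
\[
\gamma=\Lambda^{-5},\qquad \beta=\theta/L,\qquad \omega=\gamma\mu/\sqrt N .
\]
Condition~\eqref{eq:S}, together with $h\ge t$, $N\ge k/8$ and $\mu=Nh^2$, gives
\begin{equation}\label{eq:small}
\sigma\le\gamma h,\qquad \sigma^4d\le\gamma^2h^4k,\qquad \sigma^2\sqrt d\le3\omega,\qquad h^2\le3\omega\le9\gamma^2\mu .
\end{equation}
In particular $\beta\ge L^2h^2$, and $L^2(h\sqrt\beta+\omega)\le\beta$.

\medskip\noindent\textbf{Step 1: the pivots are central.}
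Let $O$ be as in the definition of tameness, and let $\mb c=\bar\x_{S\setminus O}$. By Markov's inequality, except with probability $2(p/N+L^{-2})$, both pivots lie within distance $Lh$ of $\mb c$. Put $\z_j=\x_j-\x_a$. Then
\begin{equation}\label{eq:zsum}
\sum_{j\in S\setminus O}\|\z_j\|^2\le2L^2\mu,\qquad \z_a=\mb 0,\qquad \|\z_{a'}\|\le2Lh .
\end{equation}
Let $\Gamma_{jl}=\langle\z_j+\et_j,\z_l+\et_l\rangle$ for $j\ne l$, and $\Gamma_{jj}=0$. Expanding the definition of $\mb M$ gives, for $j\ne l$,
\begin{equation}\label{eq:MGamma}
M_{jl}=\Gamma_{jl}+\pi_j+\pi_l,\qquad \pi_j=\tfrac12(\Gamma_{aa'}-\Gamma_{ja}-\Gamma_{ja'}).
\end{equation}
By~\eqref{eq:E1}, \eqref{eq:E3} and~\eqref{eq:small}, we have $|\Gamma_{jl}-\langle\z_j,\z_l\rangle|\le h\|\z_j\|+h\|\z_l\|+CL\omega$. With~\eqref{eq:zsum}, this yields
\begin{equation}\label{eq:entry}
|\pi_j|\le CL(h\|\z_j\|+\omega),\qquad |M_{jl}-\langle\z_j,\z_l\rangle|\le CL(h\|\z_j\|+h\|\z_l\|+\omega).
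\end{equation}

\medskip\noindent\textbf{Step 2: pruning leaves at most $p$ stray points.}
Let $O'=O\cup\{j\in S:\|\z_j\|^2>\mu\Lambda^{-7}\}$. By~\eqref{eq:zsum}, $|O'|\le3L^2\Lambda^7$. For $j\notin O'$, inequalities~\eqref{eq:small}, \eqref{eq:zsum} and~\eqref{eq:entry} give
\begin{equation}\label{eq:goodrows}
\sum_{l\notin O'}M_{jl}^2\le C\big(L^2\mu\|\z_j\|^2+L^4h^2\mu+L^2N\omega^2\big)\le CL^2\Lambda^{-7}\mu^2\le(\beta/8)^2 .
\end{equation}
A $\chi^2$ variable with $100L$ degrees of freedom is within a factor $2$ of its mean, except with probability $2e^{-6L}$. There are at most $n$ rounds and $n$ rows. So we may assume that each round removes a row whose norm is at least half the largest current row norm, which we denote by $m_*$.

Let $F$ be the sum of $M_{jl}^2$ over the remaining ordered pairs with at least one index in $O'$. Then $F\le2|O'|m_*^2$. Suppose that $m_*>\beta/2$. By~\eqref{eq:goodrows}, any row of norm at least $m_*/2$ contributes at least $m_*^2/4-m_*^2/16\ge m_*^2/8$ to $F$. Hence $F\ge\beta^2/32$, and the next round multiplies $F$ by at most $1-1/(48L^2\Lambda^7)$.

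The value $m_*$ never increases. Initially $F\le2^{CL}$, by~\eqref{eq:entry} and $\mu\le n$. If $m_*>\beta/2$ after all $\Lambda^8$ rounds, we would have $\beta^2/32\le2^{CL}e^{-L^3/48}$. This contradicts $\beta\ge h^2\ge4^{-L}$. Therefore all remaining entries satisfy $|M_{jl}|\le\beta/2$.

Let $O_1$ be the set of remaining indices with $\|\z_j\|^2>\beta$, and let $S_1$ be the set of the other remaining indices. Apply Lemma~\ref{lem:pieces} with center $\x_a$ and $s=\sqrt\beta$. Suppose that distinct $j,l\in O_1$ lie in the same piece, with $\|\z_j\|\ge\|\z_l\|$. Then~\eqref{eq:entry} gives $M_{jl}\ge(\frac{63}{64}-\frac14)\|\z_j\|^2>\beta/2$, a contradiction. So $|O_1|\le p$. The at most $p$ indices of $O\cap S_1$ lie within $\sqrt\beta$ of $\x_a$ and within $2\sqrt\beta$ of $\mb c$. Hence
\begin{equation}\label{eq:S1}
|S\setminus S_1|\le2\Lambda^8\le\frac{k}{48L},\qquad \sum_{j\in S_1}\|\x_j-\mb c\|^2\le2\mu,\qquad \sum_{j\in S_1}\|\z_j\|^2\le3L^2\mu .
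\end{equation}

\medskip\noindent\textbf{Step 3: the anchors are representative.}
Except with probability $p/\Lambda$, the set $A$ avoids $O_1$, so $A\subset S_1$. There are at most $n^2$ distinct sets $B_j(s)$. By the Chernoff bound, except with probability $n^2e^{-5L}$,
\begin{equation}\label{eq:repr}
|A\cap B_j(s)|\ge\frac{|S_1\cap B_j(s)|}{2\Lambda}\qquad\text{whenever }|S_1\cap B_j(s)|\ge40L\Lambda .
\end{equation}
Taking $s=2$ shows that $|A|\ge N/(4\Lambda)\ge2\Lambda^3$.

\medskip\noindent\textbf{Step 4: the clean part of the embedding is a contraction that loses little.}
Let $\mb Z$ have columns $\z_j$, $j\in A$, and let $\mb G=\mb J\mb Z^T\mb Z\mb J$. By~\eqref{eq:MGamma}, $\mb Q=\mb J(\boldsymbol\Gamma_A-2\diag(\boldsymbol\pi))\mb J$. Using~\eqref{eq:E1}, \eqref{eq:E4}, \eqref{eq:small}, \eqref{eq:entry} and~\eqref{eq:S1}, we get
\begin{align*}
\|\mb Q-\mb G\|&\le\max_{j\in A}\|\z_j\|^2+2\max_{j\in A}|\pi_j|+2\|\mb Z^T\mb H_A\|_F+\|\off(\mb H_A^T\mb H_A)\|\\
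&\le3\beta+CL^{3/2}\gamma\mu\le\theta .
\end{align*}
Thus $\mb V^T\mb G\mb V+\theta\mb I\preceq\mb K\preceq\mb V^T\mb G\mb V+3\theta\mb I$, and the node is split. Since $\mb J\mb V=\mb V$, the columns of $\mb W$ sum to zero. With $\bPhi=\mb Z\mb W$, we obtain
\begin{equation}\label{eq:W}
\mb U=\bPhi+\mb H_A\mb W,\qquad \|\bPhi\|\le1,\qquad \|\mb W\|^2\le1/\theta,\qquad \|\mb W\|_F^2\le2\Lambda^6/\mu .
\end{equation}
Define the seminorm $|\mb v|_*=(\|\mb v\|^2-\|\bPhi^T\mb v\|^2)^{1/2}\le\|\mb v\|$, which measures what the embedding loses.

Since $\operatorname{Tr}\mb G=\Var(A)\le2\mu$, we have $s_{r+1}(\mb Q)\le2\mu/r+\theta=3\theta$ for $r=\Lambda^3$. By Lemma~\ref{lem:power}, we may assume that $\|(\mb I-\mb V\mb V^T)\mb G(\mb I-\mb V\mb V^T)\|\le7\theta$. The upper bound on $\mb K$ gives $\bPhi\bPhi^T\succeq\mb Z\mb V(\mb V^T\mb G\mb V+3\theta\mb I)^{-1}\mb V^T\mb Z^T$. By the formula for the value of ridge regression,
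\[
|\mb v|_*^2\le\min_{\mb b}\big\{\|\mb v-\mb Z\mb V\mb b\|^2+3\theta\|\mb b\|^2\big\}.
\]
Taking $\mb v=\mb Z\mb J\mb w$ and $\mb b=\mb V^T\mb w$ yields $|\mb Z\mb J\mb w|_*^2\le10\theta\|\mb w\|^2$ for every $\mb w$.

We claim that for every $j\in[n]$ and $s\ge0$ with $q=|S_1\cap B_j(s)|\ge1$,
\begin{equation}\label{eq:resid}
|\x_j-\bar\x_A|_*\le s+\frac C\Lambda\sqrt{\frac\mu q}.
\end{equation}
If $q\ge40L\Lambda$, let $\mb w$ be the uniform probability vector on $A\cap B_j(s)$. Then $\mb Z\mb J\mb w=\bar\x_{A\cap B_j(s)}-\bar\x_A$, the first of these means is within $s$ of $\x_j$, and $\|\mb w\|^2\le2\Lambda/q$ by~\eqref{eq:repr}. If $q<40L\Lambda$, then $\|\x_j-\bar\x_A\|\le s+2\sqrt\beta$ and $\beta\le40\Lambda\theta/q$. Since $\Lambda\theta=\mu/\Lambda^2$, the claim follows in both cases.

\medskip\noindent\textbf{Step 5: the noise in the embedding is small.}
By~\eqref{eq:E1}, \eqref{eq:small} and~\eqref{eq:W}, for all $j,l\in[n]$,
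\begin{equation}\label{eq:lip}
\|(\mb U-\bPhi)^T(\x_j-\x_l)\|\le C\sigma\sqrt{LN/\theta}\,\|\x_j-\x_l\|\le\tfrac1{64}\|\x_j-\x_l\| .
\end{equation}
Let $e_j=\|\mb U^T\et_j\|$. For $B\subset S\setminus A$, the same bounds with~\eqref{eq:E3} and~\eqref{eq:S1} give
\begin{align}
\sum_{j\in B}e_j^2&\le\frac2\theta\sum_{j\in B}\|\mb Z^T\et_j\|^2+2\|\mb W\|_F^2\|\mb H_A^T\mb H_B\|^2\notag\\
&\le CL^3\Lambda^3\sigma^2|B|+\frac{CL\Lambda^6\sigma^4(d+L|B|)}{h^2}\le\Lambda^{-3}h^2(k+|B|).\label{eq:esum}
\end{align}
If~\eqref{eq:held} fails for $i$ and a column of $\mb U$, the tree is spoiled and we are done. Otherwise, by~\eqref{eq:E2},
\begin{equation}\label{eq:ei}
e_i^2\le CL\sigma^2\|\mb U\|_F^2\le CL\sigma^2\Big(\Lambda^3+\frac{\Lambda^6\sigma^2(d+LN)}{Nh^2}\Big)\le\Lambda^{-3}h^2 .
\end{equation}

\medskip\noindent\textbf{Step 6: proof of (ii).}
Fix $s\in\T\cap[t,h]$. By~\eqref{eq:S1}, the pivots and the pruning remove at most $k_s/(48L)$ indices. The anchors take more than $k_s/(48L)$ indices of $B_i(s/T)$ with probability at most $48L/\Lambda$. Let $B$ be the part of $S\cap B_i(s/T)$ that remains. By~\eqref{eq:lip}, $\|\mb U^T(\y_j-\y_i)\|\le2s/T+e_j+e_i$ for $j\in B$. By Lemma~\ref{lem:cut}, \eqref{eq:esum}, \eqref{eq:ei} and the Cauchy--Schwarz inequality, the expected number of indices of $B$ that the cut separates from $i$ is at most
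\[
CLk_s\big(T^{-1}+\Lambda^{-3/2}\big)\le Ck_sL^{-4}.
\]
This number exceeds $k_s/(48L)$ with probability at most $CL^{-3}$. A union bound over the at most $L+1$ values of $s$ proves (ii).

\medskip\noindent\textbf{Step 7: proof of (i).}
By Lemma~\ref{lem:cut}, except with probability $n^22^{-4L}$, all $j,l\in[n]$ with $\psi(\y_j)=\psi(\y_l)$ satisfy $\|\mb U^T(\y_j-\y_l)\|\le h/32$. For such a pair, combine $\|\mb v\|\le\|\bPhi^T\mb v\|+|\mb v|_*$ with~\eqref{eq:lip} to obtain
\begin{equation}\label{eq:same}
\|\x_j-\x_l\|\le\zeta_j+\zeta_l,\qquad \zeta_j=\frac h{32}+2e_j+2|\x_j-\bar\x_A|_* .
\end{equation}
Let $\mb c'$ be any point of the unit ball. For $j\in S_1$, apply~\eqref{eq:resid} with $s=\max\{\|\x_j-\mb c'\|,h\}/64$, and call the resulting count $q_j$. The ball $B_j(s)$ contains the piece of $\x_j$ in Lemma~\ref{lem:pieces}, applied with $\mb c'$ and $h$. Hence $\sum_{j\in S_1}1/q_j\le p$. Together with~\eqref{eq:esum}, this gives numbers $\xi_j\ge0$, for $j\in S_1\setminus A$, such that
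\begin{equation}\label{eq:zeta}
\zeta_j\le\frac h{16}+\frac{\|\x_j-\mb c'\|}{32}+\xi_j,\qquad \sum_{j\in S_1\setminus A}\xi_j^2\le C\Big(\frac\mu{\Lambda^3}+\frac{p\mu}{\Lambda^2}\Big)\le\frac\mu{L\Lambda}.
\end{equation}
Take $\mb c'=\mb c$. By~\eqref{eq:S1}, $\sum_{j\in S_1\setminus A}\zeta_j^2\le\mu\big(\frac1{16}+\frac{\sqrt2}{32}+(L\Lambda)^{-1/2}\big)^2\le\mu/8$. Let $S'$ be a child and put $B=S'\setminus O_1\subset S_1\setminus A$. If $B$ is nonempty, then by~\eqref{eq:same},
\[
\Var(B)=\frac1{2|B|}\sum_{j,l\in B}\|\x_j-\x_l\|^2\le2\sum_{j\in B}\zeta_j^2\le\frac\mu4 .
\]
The parameter of a child is $\mu/4$, and $|O_1|\le p$. So every child is tame.

\medskip\noindent\textbf{Step 8: proof of (iii).}
By~\eqref{eq:S1}, $q=|S_1\cap B_i(s/T)|\ge k_s/16\ge N/(32\Lambda)$. Then~\eqref{eq:resid} gives $|\x_i-\bar\x_A|_*\le h/T+Ch/\sqrt\Lambda$. With~\eqref{eq:ei}, this shows that $\zeta_i\le h/16$.

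Use~\eqref{eq:zeta} with $\mb c'=\x_i$. If $j\in S_1$ lies in the child of $i$ and $\|\x_j-\x_i\|>h$, then~\eqref{eq:same} forces $\xi_j\ge h/2$. There are at most $4N/(L\Lambda)\le8k_s/L$ such indices. So the child of $i$ has at most $N_i(h)+8k_s/L+p\le2N_i(h)$ elements.

By~\eqref{eq:S1}, some $l\in S_1\cap B_i(s/T)$ has $\|\x_l-\mb c\|^2\le2\mu/q\le64\Lambda h^2$. Thus $\|\x_i-\mb c\|\le9\sqrt\Lambda\,h$. Finally, $|A^\pm|\ge N/(12\Lambda)$ and $\sum_{j\in A^\pm}\|\x_j-\mb c\|^2\le2Nh^2$. These bounds give~\eqref{eq:anchors}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix noise vectors satisfying Lemma~\ref{lem:noise}, a scale $t\in\T$, and indices $i,j$ that are resolved at scale $t$. In Steps 1--3 we consider one tree, conditioned on holding out $i$ and $j$.

\medskip\noindent\textbf{Step 1: the neighbors of $i$ follow it down the tree.}
Keep the notation $k_s=N_i(s/T)$. By the Chernoff bound, except with probability $1/L$, the root contains at least $k_s/4$ indices of $B_i(s/T)$ for every $s\in\T\cap[t,1]$. The root is tame, because $\sum_l\|\x_l\|^2\le n$, and it has $h\ge1$.

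From a node to a child, $h$ decreases by at most a factor $2$. Let $v(s)$ be the first node on the path of $i$ with $h<2s$. Then every node up to and including $v(s)$ has $h\ge s$. A node with $h\ge t$ has depth at most $3L/2$, since $h^2\le n4^{-\ell}$ and $t\ge2^{-L}$.

Apply Lemma~\ref{lem:split} successively along the path, up to and including $v(t)$. Part (i) keeps the nodes tame. By part (ii), for every $s\in\T\cap[t,1]$, each node $S$ up to and including $v(s)$ satisfies
\begin{equation}\label{eq:survive}
|S\cap B_i(s/T)|\ge\frac{k_s}4-2L\cdot\frac{k_s}{16L}=\frac{k_s}8 .
\end{equation}
For $s=t$, this shows that the path continues and that the hypotheses of the lemma persist. So, outside an event of probability $C/L$, either the tree is spoiled, or $v(t)$ exists and the conclusions of Lemma~\ref{lem:split} hold at all of these nodes. Assume the latter.

\medskip\noindent\textbf{Step 2: the node $v(t)$ has at most $2\Lambda k_t$ elements.}
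Suppose first that~\eqref{eq:B} holds. Since $v(t)$ is tame, at least $3N/4-p\ge N/2$ of its points lie in one ball of radius $2h<4t$. Hence $N\le2\max_lN_l(8t)\le2\Lambda k_t$.

Now suppose that~\eqref{eq:G} holds. We show that $|v(s)|\le2\Lambda k_s$ for $s=1,1/2,\dots,t$. For $s=1$, we have $n=N_i(8)\le\Lambda k_1$. Assume the claim for some $s>t$. At $v(s)$ we have $s\le h<2s$. By~\eqref{eq:survive} and Lemma~\ref{lem:split}(iii), the next node on the path has at most $2N_i(2s)\le2\Lambda k_{s/2}$ elements. The node $v(s/2)$ is this node or one of its descendants, which proves the claim for $s/2$.

In both cases, Lemma~\ref{lem:split}(iii) shows that~\eqref{eq:anchors} holds at $v(t)$, where $h<2t$. The same argument applies to $j$.

\medskip\noindent\textbf{Step 3: the error of one tree.}
Let $A$ and $B$ be the sets averaged in $\mb u_i^+(t)$ and $\mb u_j^-(t)$. They are disjoint, because the anchor sets of distinct nodes are disjoint, as are the two halves at one node. Put $\mb b=\x_i-\bar\x_A$ and $\mb b'=\x_j-\bar\x_B$. The tree reports
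\[
\langle\et_i+\mb b-\bar\et_A,\;\et_j+\mb b'-\bar\et_B\rangle .
\]
By~\eqref{eq:anchors}, $|\langle\mb b,\mb b'\rangle|\le C\Lambda t^2$. By~\eqref{eq:anchors} and~\eqref{eq:E1}, each inner product of $\mb b$ or $\mb b'$ with a noise vector, or with a mean of noise vectors, is at most $C\sigma\sqrt{L\Lambda}\,t\le t^2$ in absolute value.

Let $q=\min\{|A|,|B|\}$. By~\eqref{eq:anchors} and~\eqref{eq:S}, $\sigma^4d/q\le C\Lambda^{-9}t^4$. Use~\eqref{eq:held} and~\eqref{eq:E2} for the first two terms below. For the third, use~\eqref{eq:E3} with the smaller set in the second position. This gives
\[
|\langle\et_i,\bar\et_B\rangle|+|\langle\bar\et_A,\et_j\rangle|+|\langle\bar\et_A,\bar\et_B\rangle|\le C\sigma^2\sqrt{L(d/q+L)}\le t^2 .
\]
So, unless the tree is spoiled, its report differs from $R_{ij}$ by at most $C\Lambda t^2\le\Lambda^2t^2$. We then call the tree \emph{accurate}.

\medskip\noindent\textbf{Step 4: the median.}
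Given the noise, the trees are independent. Each holds out $i$ and $j$ with probability at least $1/4$. Given this, it is accurate or spoiled with probability at least $1-C/L\ge0.9$. Give a tree the score $+1$ if it holds out both indices and is accurate or spoiled, $-1$ if it holds out both and is neither, and $0$ otherwise. The expected score is at least $0.2$. By Hoeffding's inequality, the total score of the $200L$ trees is positive except with probability $e^{-4L}$.

Take a union bound over the at most $n^2(L+1)$ triples $(i,j,t)$. Add the probabilities that Lemma~\ref{lem:noise} fails and that some tree is spoiled. The total is less than $1/n$. On the remaining event, the accurate trees form a strict majority for each triple. This proves the first bound in (a). The second follows from~\eqref{eq:decomp}, \eqref{eq:correction} and~\eqref{eq:E1}, since clipping cannot increase the error.

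\medskip\noindent\textbf{Step 5: the choice of scale.}
Let $t=\max\{t_i,t_j\}<\infty$. By (a), all the intervals with $s\ge t$ in Step 4 of Algorithm~\ref{alg:main} contain $R_{ij}$. So the selected scale is at most $t$, and both $\hat R_{ij}$ and $R_{ij}$ lie in the interval at scale $t$. Hence $|\hat R_{ij}-R_{ij}|\le2\Lambda^2t^2$. Applying this to $(i,i)$, $(j,j)$ and $(i,j)$ proves (b).

\medskip\noindent\textbf{Step 6: the running time.}
Apart from its diagonal, $\mb M$ is a sum of two products of an $(N-2)\times d$ matrix with a $d\times(N-2)$ matrix. So any principal submatrix can be applied to a vector in time $O(Nd)$. Pruning therefore costs $O(L\Lambda^8Nd)$. The embedding costs $O(L\Lambda^3Nd+\Lambda^6N+\Lambda^9)$, which is smaller because $N\ge\Lambda^{10}/8$. Computing $\psi$ and locating the child costs $O(L\Lambda^3d)$ per point. The nodes at one depth are disjoint, and there are $2L$ depths and $200L$ trees. The total is $O(L^3\Lambda^8nd)=O(\Lambda^9nd)$. Evaluating a pair requires $O(L^2)$ inner products in $\R^d$.
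\end{proof}

\section{Proofs of Corollaries~\ref{cor:regular} and~\ref{cor:arbitrary}}

For nonnegative numbers $u,v,a,a'$,
\begin{equation}\label{eq:sqrt}
|u^2-v^2|\le a^2+a'v\quad\Longrightarrow\quad|u-v|\le a+a'.
\end{equation}
Indeed, if $|u-v|>a+a'$, then $|u^2-v^2|>(a+a')(u+v)\ge a^2+a'v$.

\begin{proof}[Proof of Corollary~\ref{cor:regular}]
If $\Lambda^{12}\rho>1$, the bounds on the distances follow from clipping. Otherwise, let $t$ be the smallest scale with $t\ge\Lambda^{12}\rho$. Since $\rho\ge1/n$, we have $t\le2\Lambda^{12}\rho$. For $s\in\T\cap[t,1]$, the definition of $\rho$ gives $ns^m\ge\Lambda^{12}\max\{1,\sigma^4d/s^4\}$. So regularity applies at radius $s/T$, and
\[
N_i(s/T)\ge\frac{ns^m}{bT^m}\ge\Lambda^{11}\max\Big\{1,\frac{\sigma^4d}{s^4}\Big\},\qquad N_i(8s)\le b\,n(8s)^m\le\Lambda N_i(s/T).
\]
The bound on $N_i(8s)$ also holds when $8s>1$, because $N_i(8s)\le n$. Thus~\eqref{eq:S} and~\eqref{eq:G} hold, and $t_i\le2\Lambda^{12}\rho$ for all $i$. Apply Theorem~\ref{thm:main}(b) and~\eqref{eq:sqrt}.
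\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:arbitrary}]
Each set $B_j(8s)$ can be partitioned into at most $\lambda^{4+\lceil\log_2T\rceil}$ pieces of diameter at most $s/T$. On each piece, the sum of $1/N_i(s/T)$ is at most $1$. Hence
\[
\sum_{i}\frac{N_i(8s)}{N_i(s/T)}=\sum_j\sum_{i\in B_j(8s)}\frac1{N_i(s/T)}\le n\lambda^{4+\lceil\log_2T\rceil}.
\]
By Markov's inequality and a union bound over the $L+1\le T$ scales, all but $\alpha n$ indices satisfy~\eqref{eq:G} at every scale. Let $i$ be such an index, and let $k$ attain the infimum in $\rho_i$. Any scale $t\ge\Lambda^5\rho_i$ has $N_i(t/T)\ge k\ge2\Lambda^{10}$ and $\Lambda^{10}\sigma^4d/t^4\le k/2$, so it satisfies~\eqref{eq:S}. Thus $t_i\le2\Lambda^5\rho_i$ whenever $\Lambda^5\rho_i\le1$. The claim follows from Theorem~\ref{thm:main}(b), or from clipping if $\Lambda^5\max\{\rho_i,\rho_j\}>1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

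\begin{proof}
Constants in this proof depend only on $m$. Place the points $\z_3,\dots,\z_n$ on the nodes of a regular grid spanning the cube $[0,1/(4\sqrt m)]^m$, using each node between $1$ and $2^m$ times. The grid spacing is of order $n^{-1/m}$. Let $\z^*$ be the center of a grid cell nearest to the center of the cube. For a number $\varrho\le c$ chosen below, let $\z^0=\z^*-\varrho\mb e_1$ and set $\z_2=\z^0$. Under hypothesis $0$ we set $\z_1=\z^0$, and under hypothesis $1$ we set $\z_1=\z^*$. Let $\x_j=\varphi(\z_j)$, where $\varphi$ maps into the unit ball and changes distances by factors in $[1/3,3]$. Counting grid points shows that any such dataset is $(m,b)$-regular for a suitable $b$.

\medskip\noindent\textbf{Step 1: the term $\sigma$.}
Take $\varphi(\z)=(\z,\mb 0)$, $\varrho=c\min\{\sigma,1\}$, and noise $\mathcal N(\mb 0,\sigma^2\mb I_d)$. The Kullback--Leibler divergence between the hypotheses is at most $c^2/2$, so their total variation distance is at most $0.1$ for small $c$. The two values of $\sqrt{D_{12}}$ differ by $\varrho$. The two values of the squared distance from $\x_1$ to the grid point at the origin differ by at least a constant times $\varrho$. For each of these quantities, any estimator errs by at least half the difference, with probability at least $0.45$, under one of the hypotheses.

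\medskip\noindent\textbf{Step 2: a fold in a hidden direction.}
Now let $\varrho=c\min\{1,\max\{n^{-1/m},(\sigma^4d/n)^{1/(m+4)}\}\}$ and $d'=d-m$. The condition $\sigma\sqrt d\ge n^{-1/m}$ implies $\varrho\le c\sigma\sqrt d$, so $\varrho^2<\sigma^2d'$. Draw $\mb g\sim\mathcal N(\mb 0,\mb I_{d'}/d')$ and define
\[
f(\z)=\max\{\varrho-\|\z-\z^*\|,0\},\qquad \varphi(\z)=\big(\z-f(\z)\mb e_1,\;f(\z)\mb g\big)\in\R^m\times\R^{d'}.
\]
By Chebyshev's inequality, $1/2\le\|\mb g\|\le2$ with probability at least $0.9$. In that case, $\varphi$ maps the cube into the unit ball and is $3$-Lipschitz, because $f$ is $1$-Lipschitz. Its inverse is also $3$-Lipschitz, because $\z$ is the sum of the first block and $f(\z)\mb e_1$.

We have $\x_2=(\z^0,\mb 0)$. Under hypothesis $0$, $\x_1=\x_2$. Under hypothesis $1$, $\x_1=(\z^0,\varrho\mb g)$. All noise coordinates are independent Gaussians of variance $\sigma^2$, with one exception: under hypothesis $1$, the last $d'$ coordinates of $\et_1$ have variance $\sigma^2-\varrho^2/d'$.

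\medskip\noindent\textbf{Step 3: the hypotheses cannot be told apart.}
Average over $\mb g$. The first $m$ coordinates of the data have the same law under both hypotheses, and they are independent of the others. Let $\mb f=(0,0,f(\z_3),\dots,f(\z_n))^T$, and let $\mb e$ be the first standard basis vector of $\R^n$. The other $d'$ coordinates give independent centered Gaussian vectors in $\R^n$, with covariance
\[
\boldsymbol\Sigma_0=\sigma^2\mb I+\frac{\mb f\mb f^T}{d'}\qquad\text{or}\qquad \boldsymbol\Sigma_1=\boldsymbol\Sigma_0+\frac{\varrho}{d'}(\mb e\mb f^T+\mb f\mb e^T).
\]
Let $q$ be the number of nonzero entries of $\mb f$. If $\varrho\le cn^{-1/m}$, then $q=0$ for small $c$. Otherwise $\varrho\le c(\sigma^4d/n)^{1/(m+4)}$, and $q\le Cn\varrho^m$ holds in all cases. So $q\varrho^4\le\sigma^4d'/50$ for small $c$.

The matrix $\mb E=\boldsymbol\Sigma_0^{-1/2}(\boldsymbol\Sigma_1-\boldsymbol\Sigma_0)\boldsymbol\Sigma_0^{-1/2}$ therefore satisfies $\|\mb E\|_F^2\le2q\varrho^4/(\sigma^2d')^2\le1/(25d')$. Since $u-\log(1+u)\le u^2$ for $|u|\le1/2$, the Kullback--Leibler divergence is at most $d'\|\mb E\|_F^2/2\le1/50$. By Pinsker's inequality, the total variation distance is at most $0.1$.

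Hence either $\check D_{12}\ge\varrho^2/16$ with probability at least $0.45$ under hypothesis $0$, or $\check D_{12}<\varrho^2/16$ with probability at least $0.45$ under hypothesis $1$. So for some fixed $\mb g$ with $1/2\le\|\mb g\|\le2$, the same event has probability at least $0.35$. On this event, the error is at least $\varrho/4$ for $\sqrt{D_{12}}$ and at least $\varrho^2/16$ for $D_{12}$. Taking the better of this construction and that of Step 1 proves both claims.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:knn} and~\ref{cor:mixture}}

The usual construction of hierarchical nets~\cite{KL,HM} tolerates additive errors, as we now check.

\begin{lemma}\label{lem:net}
Let $\kappa\ge8$ and $2^{-L}\le\varepsilon\le1/2$. Suppose that an oracle returns every clean distance up to an error $\varepsilon$. With $nL\lambda^{C\log\kappa}$ operations and oracle calls, one can compute, for each $s\in\{4,2,1,\dots\}$ with $s\ge8\varepsilon$, a partition of $[n]$ into groups, each containing a center, with the following properties. Each point is within $2s$ of its center. Distinct centers are at least $s/2$ apart. Each center has a list that contains all centers within $\kappa s$ of it and none beyond $(\kappa+2)s$.
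\end{lemma}

\begin{proof}
For $s=4$, use a single group. Given the structure at scale $2s$, call $l$ a \emph{candidate} for $j$ if the old center of $l$ is on the list of the old center of $j$. Every point within $\kappa s$ of $\x_j$ is a candidate, since $\kappa s+8s\le2\kappa s$. Every candidate is within $(2\kappa+12)s$ of $\x_j$.

Scan the indices in order. Attach $j$ to a new center among its candidates whose oracle distance from $j$ is at most $s$. If there is none, make $j$ a new center. After the scan, list for each new center the new centers among its candidates at oracle distance at most $(\kappa+1)s$. The three properties follow from $\varepsilon\le s/8$. The new centers are $s/2$ apart, so by Assumption~\ref{as:doubling} at most $\lambda^{C\log\kappa}$ of them are candidates for any $j$. They can be enumerated by storing each new center with its old group.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:knn}]
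The claim is trivial if $\varepsilon>1/2$. Otherwise, apply Lemma~\ref{lem:net} to the oracle $\sqrt{\hat D_{ij}}$, with $\kappa=8+20/\tau$. For each $i$, take the smallest $s$ at which the groups on the list of its center contain more than $k$ points. Order these groups by the oracle distance between their centers and the center of $i$. Output the first $k$ points other than $i$.

If $\delta_k(i)\le(\kappa-4)s$, the $k$ true neighbors lie in listed groups whose centers are within $\delta_k(i)+4s$ of the center of $i$. Every output point is then within $\delta_k(i)+8s+2\varepsilon$ of $\x_i$. If $\delta_k(i)>(\kappa-4)s$, every output point is within $(\kappa+6)s$ of $\x_i$. In both cases, the distance is at most $\delta_k(i)+10s$.

If $s$ is the last scale, then $10s\le160\varepsilon$. Otherwise, the listed groups at scale $s/2$ contain at most $k$ points. Then $\delta_k(i)>(\kappa-4)s/2$, and so $10s\le\tau\delta_k(i)$.
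\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixture}]
Let $t$ be the largest scale in $\T$ with $t\le\Delta/(1000\Lambda)$. By~\eqref{eq:sep} and $\Delta\le2$, it exists and satisfies $t\ge\Lambda^5(\sigma+\sigma(dK/n)^{1/4})$. Every class has at least $n/(\Lambda K)\ge2\Lambda^{10}$ points, and $\Lambda^{10}\sigma^4d/t^4\le\Lambda^{-10}n/K$. So~\eqref{eq:S} holds for every $i$. Since $8t<\Delta$, each set $B_j(8t)$ is a single class, and~\eqref{eq:B} follows from $b^2\le\Lambda$.

By Theorem~\ref{thm:main}(a) and~\eqref{eq:sqrt}, the oracle $\sqrt{\hat D_{ij}(t)}$ has error at most $\varepsilon=3\Lambda t\le\Delta/300$. Apply Lemma~\ref{lem:net} with $\kappa=8$. At the last scale, $2s<32\varepsilon<\Delta$, so each group lies within one class. Distinct centers are at positive distance, so they belong to different classes. The groups are therefore exactly the classes.
\end{proof}

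\end{appendices}

\end{document}
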